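# Tight Error Floors for Jointly Adaptive Federated Optimization, and How to Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAda² and FedAda²++ (Lee, Sharma, Zaheer and Li) run adaptive optimizers on the server and on the clients, and reset client preconditioners instead of transmitting them. Their main theorem asserts an $O(T^{-1/2})$ rate for the squared gradient norm under full-batch, bounded gradients. We show that this assertion fails on heterogeneous data, and we replace it in two ways.

First, we analyze the unmodified algorithms with AdaGrad or SM3 clients, allowing heavy-tailed noise, partial participation and unbounded gradients. The bound holds for every client offset $\varepsilon>0$ and contains an explicit error floor. For AdaGrad clients, under the learning rate scaling of the original rate claim, a lower bound matches this floor up to the square root of a logarithm. It does so simultaneously in the offset, noise, heterogeneity, number of local steps and dimension.

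Second, we remove the floor by combining rounds run at different offsets with signed weights. Under the original assumptions and full participation, this gives the rate $\widetilde O(1/T)$ for every fixed offset and server learning rate. The client optimizers and the per-round communication stay the same.

## 1 Introduction

In cross-device federated learning, clients keep no state between rounds and have little bandwidth or memory. Adaptive optimizers are difficult to deploy there, because a preconditioner can be as large as the model. FedAda² [1] lets each client rebuild its preconditioner from zero in every round, while the server keeps a separate one. FedAda²++ also compresses the client preconditioner with SM3 [2]. Both communicate only as much as FedAvg.

The guarantee stated for these methods is $\min_t\|\nabla f(x_t)\|^2=O(T^{-1/2})$ [1, Theorem 4.1 and Corollary 4.3]. It assumes exact, bounded client gradients, and the stochastic case is left open. It is also in tension with earlier examples in which local adaptivity biases the solution [3, 4]. We therefore ask how accurate FedAda² is in the worst case, and whether its clients can be used to reach stationarity.

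Our contributions are the following.

- **A tight stochastic analysis.** We bound the error of the unmodified algorithms when the noise has only a $p$-th moment, $p\in(1,2]$ (Theorem 4.1). We match the error floor with a lower bound (Theorem 4.2). The floor is not the sum of a noise term and a heterogeneity term, since the two amplify each other.
- **Sharp conditions on the offset.** The claimed rate fails for every fixed offset (Proposition 4.4). With full batches and full participation, an offset of order $T^{1/4}$ is necessary and sufficient for that rate. Order $T^{1/2}$ is necessary and sufficient for $O(1/T)$ (Corollary 4.3).
- **A faster rate at every fixed offset.** Signed aggregation gives $\widetilde O(1/T)$, plus a sampling term, for AdaGrad, SM3 and Adam clients, including delayed variants and mixtures (Theorem 4.5).

## 2 Related Work

**Adaptive Federated Optimization.** Reddi et al. [5] analyze adaptivity on the server alone. Chen, Li and Li [3] show that unshared client preconditioners can prevent convergence. Wang et al. [4] introduce the per-round reset and exhibit a bias that survives learning rate decay. Their correction makes clients accumulate their preconditioners, and its guarantee covers deterministic gradients.

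The closest recent analysis is FedMIX-P [6]. It proves an $O(T^{-1/2})$ rate for a method that transmits preconditioners. For uncorrected local preconditioning, it bounds the floor in terms of an assumed preconditioner drift. We derive the floor from the optimizer itself and prove a matching lower bound. We know of no earlier tight characterization of this kind.

**Heavy Tails and Normalization Bias.** TailOPT [7] obtains the squared-gradient rate $T^{-(p-1)/(2p)}$ with adaptive servers and clipped clients. Clipping methods attain the optimal exponent $2(p-1)/(3p-2)$ [8, 9, 10]. Corollary 4.3 shows that FedAda² attains it too.

Koloskova et al. [11] determine the bias of clipped SGD, and our two-point noise example follows [8, 11]. The exponent $(3p-4)/(4p)$, which appears in one regime of our floor, is due to Liu's upper bound for centralized AdaGrad [12]. Centralized lower bounds in [13, 14] balance a biased ascent against a later, slow descent. Our construction runs the two simultaneously in different coordinates.

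**Extrapolation.** Mangold et al. [15] reduce the bias of FedAvg by Richardson–Romberg extrapolation in the step size. Our signed aggregation applies the same principle to the offset, using a rational identity that holds for every value of the preconditioner.

## 3 FedAda²: Joint Adaptivity with Local Resets

The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Client Updates.** In round $t$ the server draws a uniformly random set of $S$ clients. Each starts from $y_0=x_{t-1}$ and $r_0=0$. For $k=1,\dots,K$, it draws a stochastic gradient $g_k$ at $y_{k-1}$ and sets
$$r_k^2=w_k^2+g_k^2,\qquad y_k=y_{k-1}-\eta_\ell\,\frac{g_k}{\varepsilon+r_k}.$$
AdaGrad uses $w_k=r_{k-1}$. SM3, with a cover $\{S_b\}$ of the coordinates, uses
$$w_k(j)=\min_{b:\,j\in S_b}\ \max_{l\in S_b}r_{k-1}(l).$$
In both cases $w_k\ge r_{k-1}$, and $w_k$ is determined before $g_k$ is drawn. We omit the threshold $\varepsilon_s$ below which [1] zeroes a step, which is negligible in their implementation.

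**Server Updates.** Let $\Delta_t$ be the average of $y_K-y_0$ over the sampled clients. With $\widetilde m_0=0$, $\widetilde v_0=\tau^2$ and $\beta\in[0,1)$, the server computes
$$\widetilde m_t=\beta\widetilde m_{t-1}+(1-\beta)\Delta_t,\qquad \widetilde v_t=\widetilde v_{t-1}+\Delta_t^2,\qquad x_t=x_{t-1}+\frac{\eta\,\widetilde m_t}{\sqrt{\widetilde v_t}+\tau}.\tag{SU}$$
All results except Theorem 4.5 also hold for server Adam, where $\widetilde v_t$ is an exponential moving average of $\Delta_t^2$ started at zero.

If all clients use AdaGrad, put $|v|_{(j)}=|v_j|$ and $d_0=1$. If some use SM3, put $|v|_{(j)}=\|v\|_\infty$ and $d_0=d$. By induction,
$$\sum_{l\le k}g_l(j)^2\le r_k(j)^2\le\sum_{l\le k}|g_l|_{(j)}^2.\tag{1}$$

## 4 Convergence Analyses

**Assumption 1 (Smoothness).** Each $F_i$ is $L$-smooth, and $\Delta_f=f(x_0)-\inf f<\infty$.

**Assumption 2 (Heterogeneity).** $\|\nabla F_i(x)-\nabla f(x)\|_\infty\le\zeta$ for all $i$ and $x$.

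**Assumption 3 (Noise).** Given the past, $\xi_k=g_k-\nabla F_i(y_{k-1})$ has mean zero and satisfies $\mathbb E|\xi_k|_{(j)}^p\le\sigma^p$ for all $j$, where $p\in(1,2]$. Given the previous rounds, the clients' local runs are independent of each other and of the client sampling.

The setting of [1], with exact gradients bounded coordinatewise by $G$, is covered by $\sigma=0$ and $\zeta=2G$. Define
$$s=\sigma K^{1/p},\qquad H=s+\zeta\sqrt{d_0K},\qquad b=\underbrace{\frac{\sigma^p}{(\varepsilon+s)^{p-1}}}_{b_\sigma}+\underbrace{\frac{\zeta H}{\varepsilon+H}}_{b_\zeta}.$$
Here $H$ measures the size of a client accumulator near a stationary point. The error floor per coordinate will be
$$\boxed{\,B^2=b^2\,\frac{\varepsilon+H}{\varepsilon+b\sqrt K}\,}.$$

Client updates saturate at large gradients, so we measure stationarity by $\psi(\|\nabla f\|)$, where
$$\psi(y)=\frac{(\varepsilon+H)\,y^2}{\varepsilon+H+y\sqrt K}.$$
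This function is convex and increasing. It satisfies $\psi(y)\le y^2$, and $\psi(y)\ge y^2/2$ for $y\le(\varepsilon+H)/\sqrt K$. Under the gradient bound of [1], $\psi(\|\nabla f\|)\ge\|\nabla f\|^2/(1+G\sqrt{dK}/\varepsilon)$.

Finally, let
$$h=\frac{\eta\eta_\ell}{\tau},\qquad \gamma=\frac{hK}{\varepsilon+H},\qquad \rho=L\eta_\ell K\sqrt d,\qquad \hat b=b+\rho,$$
$$\kappa=1+\frac H\varepsilon,\qquad\Lambda=\log\Big(e+\frac H\varepsilon\Big),\qquad\nu^2=\frac{\sigma^p\varepsilon^{2-p}}{SK}+\frac{\zeta^2}{S}\Big(1-\frac SN+\frac s\varepsilon\Big).$$

**Theorem 4.1 (Upper bound).** *Let Assumptions 1–3 hold, let $\varepsilon>0$, and suppose $\tau\ge\eta_\ell K\sqrt T$ and $\rho\sqrt K\le\varepsilon+H$. There are $c,C>0$, depending only on $\beta$, such that*
$$\frac1T\sum_{t=1}^T\mathbb E\,\psi(\|\nabla f(x_{t-1})\|)\le C\left(\frac{\Delta_f}{\gamma T}+dL\gamma V+d\,\hat b^2\,\frac{\varepsilon+H}{\varepsilon+\hat b\sqrt{K/\Lambda}}\right).$$
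*This holds with $V=(\varepsilon+H)^2$ for every $\gamma>0$. If $\gamma\le c/(\kappa L)$, it also holds with*
$$V=\kappa^2\big(\nu^2+\hat b^2+\sigma^{2p}\varepsilon^{2-2p}\big).$$

The condition on $\tau$ corresponds to the scaling behind the rate claimed in [1], namely fixed $\eta,\tau$ and $\eta_\ell\asymp T^{-1/2}$. Under this scaling the right side has limit at most $Cd\sqrt\Lambda\,B^2$. The limit is $O(dB^2)$ when $\varepsilon\ge b\sqrt K$.

**Theorem 4.2 (Lower bound).** *Let the clients use AdaGrad. Fix $d\ge2$, $N$ divisible by $3$, and any $S,K,L,\varepsilon,p,\beta,\sigma,\zeta$ with $(\sigma,\zeta)\ne(0,0)$. There are a problem satisfying Assumptions 1–3, a vector $v\neq0$, and constants $T_0,C_0$ with the following property. If $T\ge T_0$, $\tau\ge\eta_\ell K\sqrt T$ and $\langle v,x_0\rangle\ge C_0(h+\eta_\ell)$, then with probability at least $1/2$,*
$$\min_{0\le t\le T}\psi(\|\nabla f(x_t)\|)\ge c_p\,dB^2,$$
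*where $c_p>0$ depends only on $p$. In this problem $f$ is convex, all $\nabla F_i$ are bounded, and each client's noise is additive and i.i.d.*

When $h,\eta_\ell\to0$, every fixed $x_0$ with $\langle v,x_0\rangle>0$ eventually meets the condition.

**Corollary 4.3 (Rates).** *In Theorem 4.1, let $\varepsilon\ge H$. For a suitable $\eta$, the bound is at most a constant times*
$$\frac{L\Delta_f}{T}+\nu\sqrt{\frac{dL\Delta_f}{T}}+d\Big(\frac{\zeta H}{\varepsilon}+\frac{\sigma^p}{\varepsilon^{p-1}}+\rho\Big)^2.$$
*With $\eta_\ell=O(T^{-1/2})$, this gives:*

1. *$O(T^{-1}+\varepsilon^{-2})$ if $\sigma=0$ and $S=N$;*
2. *$O(T^{-2(p-1)/(3p-2)})$ if $\varepsilon\asymp T^{1/(3p-2)}$;*
3. *the leading term $\sqrt{\frac{dL\Delta_f}{ST}\big(\frac{\sigma^2}{K}+(1-\frac SN)\zeta^2\big)}$ if $p=2$ and $\varepsilon\asymp\sqrt T$.*

*Proof.* Here $\kappa\le2$ and $\sigma^p\varepsilon^{1-p}\le2b$. Take $\gamma=\min\{c/(2L),\sqrt{\Delta_f/(dL\nu^2T)}\}$ and substitute. ∎

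**Discussion of the Bounds.** For AdaGrad clients, the floor has the following orders.

| Regime | $B^2$ |
|---|---|
| $\sigma=0$ | $\zeta^2\min\{1,K\zeta^2/\varepsilon^2\}$ |
| $\zeta=0$, $\ \varepsilon\le s/\sqrt K$ | $\sigma^2K^{-(3p-4)/(2p)}$ |
| $\zeta=0$, $\ s/\sqrt K\le\varepsilon\le s$ | $s^3/(K^2\varepsilon)$ |
| $\varepsilon\ge H$ | $\sigma^{2p}/\varepsilon^{2p-2}+\zeta^2H^2/\varepsilon^2$ |
| $p=2$, $\ \varepsilon\to0$ | $(\zeta+\sigma)(\zeta+\sigma/\sqrt K)$ |

None of these depends on $S$, so sampling more clients does not lower the floor, even on identical data. The last row contains the product $\zeta\sigma$. When $\sigma/\sqrt K\ll\zeta\ll\sigma$, it dominates both the floor from noise alone and the floor from heterogeneity alone.

**Role of the Offset.** In the deterministic case, a floor persists for all server parameters.

**Proposition 4.4.** *For all $\varepsilon,\zeta,L>0$ and $K\ge1$, there is a one-dimensional problem with three clients, exact gradients bounded by $2\zeta$, and Assumptions 1–2 satisfied, with the following property. Under full participation from $x_0=K$, for all $\eta_\ell\le1$, $\eta$, $\tau$, $\beta$ and $t$,*
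$$f'(x_t)=\frac{\zeta}{60}\cdot\frac{\zeta\sqrt K}{\varepsilon+\zeta\sqrt K}.$$

This contradicts [1, Theorem 4.1 and Corollary 4.3]. The normalized local steps in the example are bounded away from zero, so a small threshold $\varepsilon_s$ has no effect. The proof in [1, Appendix D] bounds the squared difference between two clients' gradients by a multiple of one client's squared displacement. At the first local step the displacement is zero, while the gradients can differ.

The initial gap in the example is bounded uniformly in $\varepsilon$. Hence a worst-case rate $O(T^{-1/2})$ requires $\varepsilon=\Omega(T^{1/4})$, and $O(1/T)$ requires $\varepsilon=\Omega(T^{1/2})$. Corollary 4.3 shows that both suffice.

**Extension: Signed Blended Optimization.** The blended framework of [1] mixes client strategies with positive weights. We show that weights of both signs give convergence with no growth in the offset.

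**Assumption 4.** The sample losses are $L$-smooth, and $\Delta_f<\infty$. Sample gradients are unbiased, bounded coordinatewise by $G$, and have coordinatewise variance at most $\sigma^2\le G^2$.

The case $\sigma=0$ is the setting of [1]. We also allow a wider class of clients. At offset $\varepsilon'$, a client takes the steps $-\eta_\ell\,\hat m_k/(\varepsilon'+r_k)$, where:

- $\hat m_k$ is a convex combination of $g_1,\dots,g_k$ with fixed weights;
- $r_k\ge0$ is a function of $g=(g_1,\dots,g_k)$ alone, with $r_k(0)=0$ and $\|r_k(g)-r_k(g')\|_\infty\le\sqrt K\max_l\|g_l-g'_l\|_\infty$.

AdaGrad, SM3 and bias-corrected Adam belong to this class, with or without delayed preconditioner updates. Different clients may use different members.

Put $\kappa'=1+2G\sqrt K/\varepsilon$ and $J=\lceil\kappa'\log T\rceil$. For $l=1,\dots,J$, define
$$\varepsilon_l=\frac{J+l}{2J}\,\varepsilon,\qquad c_l=\frac{\varepsilon_l^J}{\prod_{l'\ne l}(\varepsilon_l-\varepsilon_{l'})}.$$

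> **Algorithm 1 (Signed blending).** For $t=1,\dots,n$, where $n=\lfloor T/J\rfloor$:
> 1. Sample $S$ clients uniformly, together with a seed that fixes $K$ independent minibatches for each.
> 2. Run $J$ rounds from $x_{t-1}$ with these clients and minibatches. Round $l$ uses offset $\varepsilon_l$ and returns the average update $\Delta^{(l)}$.
> 3. Apply (SU) with $\Delta_t=\frac1{K\eta_\ell}\sum_lc_l\Delta^{(l)}$.

Clients remain stateless. Each round sends one vector in each direction, apart from the seed and the offset. The server needs only averaged updates.

**Theorem 4.5.** *Let Assumption 4 hold, and fix any $\varepsilon,\eta,\tau>0$ and $\beta\in[0,1)$. Suppose $T\ge\max\{3,J\}$ and*
$$\eta_\ell\le\frac{\varepsilon}{4LK\sqrt d\,\kappa'(4e)^JT}.$$
*Then, within $T$ communication rounds, Algorithm 1 attains*
$$\Big(\mathbb E\min_{0\le t<n}\|\nabla f(x_t)\|\Big)^2\le C\left(\frac{\log^3T}{T}+\sqrt{\frac{\big(\sigma^2+(1-S/N)G^2\big)\log^3T}{ST}}\right),$$
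*where $C$ does not depend on $T,S,N,\sigma$ or $\eta_\ell$. With full batches and full participation, $\min_t\|\nabla f(x_t)\|^2=O(\log^3T/T)$ deterministically.*

Negative weights are needed. Every positive combination of rounds with offsets at most $\varepsilon$ fails on the example of Proposition 4.4.

## 5 Conclusion and Future Work

We determined the worst-case error floor of FedAda² with AdaGrad clients and showed that signed aggregation removes it.

Several limits of these results remain. Theorems 4.1 and 4.2 concern $\tau\ge\eta_\ell K\sqrt T$, where the server preconditioner varies by a constant factor. The stochastic floor may differ for smaller $\tau$. We have not closed the factor $\sqrt\Lambda$, nor found the tight floor for Adam clients or for a given SM3 cover.

Algorithm 1 needs repeated access to a cohort, large weights, and a local learning rate that is polynomially small with exponent $O(\kappa')$. It works by cancelling the client preconditioners, so it does not show that client adaptivity accelerates training.

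## References

[1] S. H. Lee, S. Sharma, M. Zaheer, T. Li. Efficient adaptive federated optimization. NeurIPS 2025. arXiv:2410.18117.

[2] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. arXiv:1901.11150.

[3] X. Chen, X. Li, P. Li. Toward communication efficient adaptive gradient method. FODS 2020.

[4] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305.

[5] S. Reddi et al. Adaptive federated optimization. arXiv:2003.00295.

[6] J. Liu. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515.

[7] S. H. Lee, M. Zaheer, T. Li. Efficient distributed optimization under heavy-tailed noise. arXiv:2502.04164.

[8] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS 2020.

[9] H. Yang, P. Qiu, J. Liu. Taming fat-tailed ("heavier-tailed" with potentially infinite variance) noise in federated learning. NeurIPS 2022.

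[10] J. Sun, D. Yao, X. Gong, T. Rabbani, M. Zaheer, T. Li. Asynchronous heavy-tailed optimization. arXiv:2602.18002.

[11] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML 2023.

[12] Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694.

[13] R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258.

[14] W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379.

[15] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. arXiv:2412.01389.

[16] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. ICML 2019.

## Appendix A. Detailed Proofs

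We prove four lemmas and then Theorem 4.1. The symbol $\lesssim$ hides absolute constants.

### A.1 One Local Step

Let $\phi_w(y)=y/(\varepsilon+\sqrt{w^2+y^2})$. This function is odd, and $|\phi_w|\le1$.

**Lemma A.1.** *Let $P=1/(\varepsilon+\sqrt{w^2+\mu^2})$. Then $0\le\phi_w'(\mu)\le P$, and for all $\xi$,*
$$|\phi_w(\mu+\xi)-\phi_w(\mu)|\le2\min\{1,P|\xi|\},$$
$$|\phi_w(\mu+\xi)-\phi_w(\mu)-\phi_w'(\mu)\xi|\le10(P|\xi|)^p.$$

*Proof.* The function $n(y)=\varepsilon+\sqrt{w^2+y^2}$ is 1-Lipschitz. We have $\phi_w'=(1-\phi_wn')/n$ with $\phi_wn'\in[0,1]$, which gives the first claim. The second follows from $|\phi_w|\le1$ and
$$\phi_w(y)-\phi_w(\mu)=P(y-\mu)+P\phi_w(y)\big(n(\mu)-n(y)\big).$$

If $P|\xi|>1/2$, these two claims bound the Taylor remainder by $3P|\xi|\le6(P|\xi|)^p$.

Otherwise $n\ge1/(2P)$ between $\mu$ and $\mu+\xi$. The derivative $\phi_w'$ is Lipschitz, and $|yn''|\le1$ almost everywhere. Hence
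$$|\phi_w''|=\big|-2n'/n^2-yn''/n^2+2yn'^2/n^3\big|\le5/n^2.$$
The remainder is then at most $10P^2\xi^2\le10(P|\xi|)^p$. ∎

### A.2 One Round

Condition on the previous rounds, write $x=x_{t-1}$, and fix a coordinate $j$, which we usually suppress. Define
$$a=\nabla_jf(x),\qquad \zeta_i=\nabla_jF_i(x)-a,\qquad A=|\nabla f(x)|_{(j)},\qquad D=\varepsilon+H+A\sqrt K.$$
Client $i$ returns $-\eta_\ell U_i$, where $U_i=\sum_k\phi_{w_k}(g_k)$. Let $u=-\Delta_t/\eta_\ell$ be the cohort average of the $U_i$. Then $|u|\le K$, and its mean is $\bar u=\frac1N\sum_i\mathbb EU_i$.

Each local step moves each coordinate by at most $\eta_\ell$. So the conditional mean $\mu_k$ of $g_k$ satisfies $|\mu_k-a-\zeta_i|\le\rho$. Put
$$P_k=\frac1{\varepsilon+\sqrt{w_k^2+\mu_k^2}},\qquad Y_i=\Big(\sum_k|\xi_k|_{(j)}^2\Big)^{1/2},\qquad R=s+2\sqrt K(A+\zeta+\rho).$$
Since $Y_i\le(\sum_k|\xi_k|_{(j)}^p)^{1/p}$, we have $\mathbb EY_i\le s$. By (1),
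$$\sqrt{w_k^2+\mu_k^2}\le r_K+|\mu_k|\le Y_i+R-s.\tag{2}$$
Also $\varepsilon+R\le4D$. Jensen's inequality now gives
$$\frac K{4D}\le\frac K{\varepsilon+R}\le\Gamma_i:=\mathbb E\sum_kP_k\le\frac K\varepsilon.\tag{3}$$

By Lemma A.1, the conditional mean of step $k$ is within $10\sigma^pP_k^p$ of $\mu_kP_k$. Its conditional variance is at most $4\sigma^p/\varepsilon^p$. Therefore
$$U_i=W_i+\sum_kP_k(a+\zeta_i+\delta_k),\tag{4}$$
where $\mathbb EW_i=0$, $\mathbb EW_i^2\le4K\sigma^p/\varepsilon^p$ and $|\delta_k|\le\rho+10\sigma^p\varepsilon^{1-p}$.

Let $\Gamma=\frac1N\sum_i\Gamma_i$. Because $\sum_i\zeta_i=0$, inequality (3) gives
$$\Big|\frac1N\sum_i\zeta_i\Gamma_i\Big|\le\zeta\Big(\Gamma-\frac K{\varepsilon+R}\Big)\le\Gamma\,\frac{\zeta R}{\varepsilon+R}.$$
Thus $\bar u=\Gamma(a+\delta)$, where
$$|\delta|\le\bar\delta:=\rho+10\sigma^p\varepsilon^{1-p}+\zeta\min\{1,R/\varepsilon\},\qquad\text{and so}\qquad 2a\bar u\ge\Gamma(a^2-\bar\delta^2).\tag{5}$$

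Set $\delta'=\zeta\min\{1,A\sqrt K/\varepsilon\}$ if $\varepsilon\ge200H$, and $\delta'=0$ otherwise. In the first case $\zeta\min\{1,R/\varepsilon\}\le4b_\zeta+2\rho+2\delta'$. In the second case $\zeta\le201b_\zeta$. In both,
$$\bar\delta\le10\sigma^p\varepsilon^{1-p}+201\hat b+2\delta'.\tag{6}$$

Define
$$\mathcal G_j=\frac{Ka^2}{D},\qquad E_j=\frac{K\delta'^2}{\varepsilon},\qquad \Pi=\frac{K\hat b^2}{\varepsilon+\hat b\sqrt{K/\Lambda}}.$$
We will use
$$\Pi\ge\tfrac12\min\Big\{\frac{K\hat b^2}{\varepsilon},\ \hat b\sqrt{K\Lambda}\Big\},\qquad\Pi\ge\frac{K\hat b^2}{\varepsilon+\hat b\sqrt K},\qquad\hat b\sqrt K\le\varepsilon+2H.\tag{7}$$
The last inequality uses $b_\sigma\le s/K$ and $b_\zeta\le\zeta$.

When $\varepsilon\ge200H$, the inequality $\min\{1,y\}^2\le2y^2/(1+y)$ gives $E_j\le4(K\zeta^2/\varepsilon^2)KA^2/D$. The sum of $KA^2/D$ over all coordinates is at most $d_0\sum_j\mathcal G_j$, and $d_0K\zeta^2\le H^2$. Hence, in all cases,
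$$\sum_jE_j\le10^{-4}\sum_j\mathcal G_j.\tag{8}$$

**Lemma A.2 (Descent).** *For an absolute constant $C$, $\ a\bar u\ge\mathcal G_j/24-C\Pi-4E_j$.*

*Proof.* If $\varepsilon\ge200H$, then $\sigma^p\varepsilon^{1-p}\le2b$, and $K\hat b^2/\varepsilon\lesssim\Pi$ by (7). The claim follows from (3), (5) and (6).

Now let $\varepsilon<200H$, so that $\zeta\le201b$. By symmetry assume $a\ge0$. The sequence $Q_k=1/(\varepsilon+r_k)$ is nonincreasing. So for every real $X$ and $M\ge0$,
$$XQ_k\ge\min\{X,M\}\,Q_{k-1}-M(Q_{k-1}-Q_k).\tag{9}$$
By (1) and comparison with an integral, for every $k\le K$,
$$\sum_{l\le k}(g_lQ_l)^2\le\log\Big(1+\varepsilon^{-2}\sum_{l\le k}g_l^2\Big).\tag{10}$$

*Case 1: $a\le500\hat b$.* Here $\mathcal G_j\lesssim\Pi$ by (7). It therefore suffices to show
$$|\bar u|\lesssim\min\{\sqrt{K\Lambda},\ K\hat b/\varepsilon\}.$$
We have $\mathbb E(\sum_kg_k^2)^{1/2}\le s+\sqrt K(a+\zeta+\rho)\lesssim\varepsilon+H$. Cauchy–Schwarz, (10) and Jensen's inequality then give $|\bar u|\lesssim\sqrt{K\Lambda}$.

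If $\varepsilon\ge s$, then $\bar\delta\lesssim\hat b$, and (5) gives $|\bar u|\lesssim K\hat b/\varepsilon$.

If $\varepsilon<s$, apply (9) with $X=\pm\xi_k$ and $M=s$. The conditional mean of $\min\{\pm\xi_k,s\}$ is at least $-\sigma^ps^{1-p}=-s/K$. Hence $|\mathbb E\sum_k\xi_kQ_k|\le2s/\varepsilon$. Since $s\le2Kb$ here,
$$|\bar u|\le\frac{K(a+\zeta+\rho)+2s}{\varepsilon}\lesssim\frac{K\hat b}{\varepsilon}.$$

In the remaining cases $a>500\hat b$, so $\mu_k\in[a/2,3a/2]$.

*Case 2: $a\ge80\min\{\sigma,\sigma^p\varepsilon^{1-p}\}$.* Since $P_k\le\min\{1/\varepsilon,2/a\}$, we have $10\sigma^pP_k^{p-1}\le a/4$. Each step therefore has conditional mean at least $aP_k/4$. By (3), $a\bar u\ge\mathcal G_j/16$.

*Case 3: $500\hat b<a<80\min\{\sigma,\sigma^p\varepsilon^{1-p}\}$.* This forces $\varepsilon<s$, because $\varepsilon\ge s$ implies $\sigma^p\varepsilon^{1-p}\le2b$. Hence $s\le2Kb$ and $a\ge4s/K$. Put
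$$M'=(4\sigma^p/a)^{1/(p-1)},\qquad M=2a+M'.$$
Then $(g_k-M)_+\le(\xi_k-M')_+$, whose conditional mean is at most $\sigma^pM'^{1-p}=a/4$. So $\min\{g_k,M\}$ has conditional mean at least $a/4$.

Since $p\le2$, the product $aM'$ is nonincreasing in $a$. Its value at $a=4s/K$ is $4s^2/K$. Also $a^2\lesssim\sigma^2\le s^2/K$. Thus
$$aM\lesssim K\hat b^2.\tag{11}$$

For $0\le\varrho\le2D$, let $\vartheta$ be the first $k\ge0$ with $r_k\ge\varrho$, or $K$ if there is none. Sum (9) with $X=g_k$ over $k>\vartheta$, and use
$$\sum_{k>\vartheta}Q_{k-1}\ge\frac K{\varepsilon+\varrho+r_K}-\frac\vartheta{\varepsilon+\varrho},\qquad \sum_{k>\vartheta}(Q_{k-1}-Q_k)\le\frac1{\varepsilon+\varrho}.$$
Since $\varepsilon+\varrho+\mathbb Er_K\le6D$, we obtain
$$a\,\mathbb E\sum_{k>\vartheta}g_kQ_k\ge\frac{\mathcal G_j}{24}-\frac{a^2\,\mathbb E\vartheta/4+aM}{\varepsilon+\varrho}.\tag{12}$$

First take $\varrho=0$. Then $\vartheta=0$, so $a\,\mathbb EU_i\ge\mathcal G_j/24-CK\hat b^2/\varepsilon$.

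Next take $\varrho=\hat b\sqrt K$. Since $\sum_{k<\vartheta}g_k^2\le\varrho^2$, optional stopping and Cauchy–Schwarz give
$$\frac a4\,\mathbb E\vartheta\le\mathbb E\sum_{k\le\vartheta}\min\{g_k,M\}\le\varrho\sqrt{\mathbb E\vartheta}+M.$$
By (11), it follows that $\mathbb E\vartheta\le16\varrho^2/a^2+8M/a\lesssim\varrho^2/a^2$. By (10) and (7),
$$\sum_{k\le\vartheta}(g_kQ_k)^2\le1+\log(1+\varrho^2/\varepsilon^2)\lesssim\Lambda.$$
Hence $a\,\mathbb E|\sum_{k\le\vartheta}g_kQ_k|\lesssim a\sqrt{\Lambda\,\mathbb E\vartheta}\lesssim\varrho\sqrt\Lambda$. Adding (12) gives $a\,\mathbb EU_i\ge\mathcal G_j/24-C\hat b\sqrt{K\Lambda}$.

Take the better of the two bounds, average over $i$, and apply (7). ∎

**Lemma A.3 (Second moment).** *With $V_0=\nu^2+\hat b^2+\sigma^{2p}\varepsilon^{2-2p}$,*
$$\mathbb Eu^2\lesssim\frac K\varepsilon\big((a\bar u)_++E_j\big)+\frac{K^2}{\varepsilon^2}V_0.$$

*Proof.* Write $\widehat\Gamma_i=\sum_kP_k\le K/\varepsilon$. By (4),
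$$U_i=W_i+a\widehat\Gamma_i+\sum_kP_k\delta_k+\frac K\varepsilon\zeta_i-\zeta_i\Big(\frac K\varepsilon-\widehat\Gamma_i\Big).$$
The cohort averages of the first four terms have second moments at most
$$\frac{4K\sigma^p}{S\varepsilon^p},\qquad\frac K\varepsilon\Gamma a^2,\qquad\frac{K^2}{\varepsilon^2}\bar\delta^2,\qquad\frac{K^2}{\varepsilon^2}\cdot\frac{2\zeta^2}{S}\Big(1-\frac SN\Big).$$
The fourth bound comes from the variance formula for sampling without replacement.

By (2), the fifth term is at most $(K\zeta/\varepsilon)(\min\{1,R/\varepsilon\}+X_i)$ in absolute value, where $X_i=\min\{1,Y_i/\varepsilon\}$. The $X_i$ are independent, lie in $[0,1]$, and have means at most $\min\{1,s/\varepsilon\}$. So their cohort average has second moment at most $\min\{1,R/\varepsilon\}^2+s/(\varepsilon S)$.

Altogether,
$$\mathbb Eu^2\lesssim\frac K\varepsilon\Gamma a^2+\frac{K^2}{\varepsilon^2}(\bar\delta^2+\nu^2).$$
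By (5), $\Gamma a^2\le2a\bar u+K\bar\delta^2/\varepsilon$. Now apply (6). ∎

### A.3 The Server

Let $u_t=-\Delta_t/\eta_\ell$, $m_t=-\widetilde m_t/\eta_\ell$ and $q_t=\tau/(\sqrt{\widetilde v_t}+\tau)$. Then $x_t=x_{t-1}-hq_tm_t$.

Suppose $\tau\ge\eta_\ell K\sqrt T$, so that $|\Delta_t|\le\tau/\sqrt T$. For server AdaGrad and server Adam alike, $\widetilde v_t\le2\tau^2$ and $|\sqrt{\widetilde v_t}-\sqrt{\widetilde v_{t-1}}|\le\tau/\sqrt T$. Hence
$$q_t\in[1/3,1]^d,\qquad\|q_t-q_{t-1}\|_\infty\le T^{-1/2}.\tag{13}$$
We use the standard auxiliary sequence for momentum methods, $z_t=x_t-\frac{\beta h}{1-\beta}q_tm_t$. It satisfies $z_0=x_0$ and
$$z_t-z_{t-1}=-hq_{t-1}u_t-\frac h{1-\beta}(q_t-q_{t-1})m_t.\tag{14}$$

**Lemma A.4.** *Let $\alpha_{tj}$ be the value of $a\bar u$ in round $t$ and coordinate $j$. Then*
$$\sum_{t,j}\mathbb E\Big[\frac{(\alpha_{tj})_+}{9}-(\alpha_{tj})_-\Big]\le\frac{\Delta_f}h+C_\beta Lh\sum_t\mathbb E\|u_t\|^2.$$

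*Proof.* Put $\Phi_t=f(z_t)-\inf f$, so that $\|\nabla f(z_t)\|^2\le2L\Phi_t$. By (13) and Young's inequality, the inner product of $\nabla f(z_{t-1})$ with the last term of (14) is at most
$$\frac{\Phi_{t-1}}T+\frac{Lh^2\|m_t\|^2}{2(1-\beta)^2}.$$
Also $\|\nabla f(z_{t-1})-\nabla f(x_{t-1})\|\le Lh\|m_{t-1}\|/(1-\beta)$. Smoothness therefore gives
$$\Phi_t\le\Big(1+\frac1T\Big)\Phi_{t-1}-h\langle\nabla f(x_{t-1}),q_{t-1}u_t\rangle+C_\beta Lh^2\big(\|u_t\|^2+\|m_t\|^2+\|m_{t-1}\|^2\big).$$
Multiply by $(1+1/T)^{-t}\in[1/3,1]$, take expectations and sum. The claim follows because $q_{t-1}\in[1/3,1]^d$ is determined before round $t$, and because $\sum_t\|m_t\|^2\le\sum_t\|u_t\|^2$ by convexity. ∎

**Proof of Theorem 4.1.** Since $hK/\varepsilon=\gamma\kappa$, Lemma A.3 shows that for $\gamma\le c/(\kappa L)$ with $c$ small enough,
$$C_\beta Lh\,\mathbb Eu^2\le\frac{(a\bar u)_++E_j}{18}+CLh\,\frac{K^2V}{(\varepsilon+H)^2},\qquad V=\kappa^2V_0.$$
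Because $|u|\le K$, the same inequality holds for every $\gamma$ with $V=(\varepsilon+H)^2$.

In each round, Lemma A.2 and (8) give
$$\sum_j\Big[\frac{(\alpha_{tj})_+-E_j}{18}-(\alpha_{tj})_-\Big]\ge\sum_j\Big[\frac{\mathcal G_j}{432}-5E_j\Big]-Cd\Pi\ge\frac1{600}\sum_j\mathcal G_j-Cd\Pi.$$
Since $A\le\|\nabla f(x_{t-1})\|$, we also have
$$\sum_j\mathcal G_j\ge\frac{K\,\psi(\|\nabla f(x_{t-1})\|)}{\varepsilon+H}.$$
Insert these three inequalities into Lemma A.4 and multiply by $(\varepsilon+H)/(KT)$. ∎

## Appendix B. Constructions

All clients here use AdaGrad. A *configuration with slope $a$* describes one coordinate. It splits the clients into three equal groups, and group $i$ sees the gradients $a+\zeta_i+\xi_k$. The tilts satisfy $\sum_i\zeta_i=0$ and $|\zeta_i|\le\zeta$. Within each group the noise is i.i.d. and centered, with $p$-th moment at most $\sigma^p$.

As before, $\bar u$ is the mean of $U_i$ over clients and noise. Tilts and noise are zero unless specified. We call $(\zeta,-\zeta/2,-\zeta/2)$ the *skewed tilts*, and put $\theta=\zeta\sqrt K/(\varepsilon+\zeta\sqrt K)$.

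**Lemma B.1.** *With skewed tilts, no noise, and $0\le a\le\zeta/2$,*
$$3\bar u\le\frac{K(10a-\zeta\theta/3)}{\varepsilon+\zeta\sqrt K}.$$

*Proof.* Let $p_k(y)=1/(\varepsilon+y\sqrt k)$. Then
$$\begin{aligned}3\bar u&=\sum_k\big[(\zeta+a)p_k(\zeta+a)-(\zeta-2a)p_k(\zeta/2-a)\big]\\&\le\sum_k\big[(\zeta+a)p_k(\zeta)-(\zeta-2a)p_k(\zeta/2)\big]\\&\le\sum_k\big[5ap_k(\zeta)-\zeta\big(p_k(\zeta/2)-p_k(\zeta)\big)\big].\end{aligned}$$
We have $p_k(\zeta)\le\sqrt{K/k}\,p_K(\zeta)$ and $p_k(\zeta/2)-p_k(\zeta)\ge\frac12\zeta\sqrt k\,p_K(\zeta)^2$. Conclude with $\sum_k\sqrt{K/k}\le2K$ and $\sum_k\sqrt k\ge\frac23K^{3/2}$. ∎

Let $\Pi_0(y)=Ky^2/(\varepsilon+y\sqrt K)$. This function is increasing, and $\Pi_0(Cy)\le C^2\Pi_0(y)$ for $C\ge1$.

**Lemma B.2 (Fast ascent).** *Some configuration with slope $a>0$ has $a\bar u\le-c_1\Pi_0(b)$, where $c_1>0$ is absolute.*

*Proof.* Since $b\le2\max\{b_\sigma,b_\zeta\}$, it suffices to treat $b_\sigma$ and $b_\zeta$ separately.

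*Noise.* Let $M=12(\varepsilon+s)$, $\pi=(\sigma/M)^p/5$ and $y=\pi M/2$. Every gradient equals $M$ with probability $\pi$, and $-y$ otherwise. Its mean satisfies $a\ge y\ge b_\sigma/120$. Its central $p$-th moment is at most $2\pi(M+y)^p\le\sigma^p$.

We have $K\pi\le1/60$, and so $\varepsilon+y\sqrt K\le M/10$. Each occurrence of $M$ adds at most 1 to $U_i$. With probability at least $1-K\pi$ there is no occurrence. Using $K\pi=2Ky/M$,
$$\bar u\le K\pi-(1-K\pi)\frac{Ky}{\varepsilon+y\sqrt K}\le-\frac{Ky}{2(\varepsilon+y\sqrt K)}.$$
Thus $a\bar u\le-\Pi_0(y)/2$.

*Heterogeneity, when $\min\{s,\varepsilon\}\le24\zeta\sqrt K$.* Take $a=\zeta\theta/60$ in Lemma B.1, which gives
$$-a\bar u\gtrsim\frac{K(\zeta\theta)^2}{\varepsilon+\zeta\sqrt K}.$$
In this case $\zeta\theta\ge b_\zeta/25$. Moreover $\varepsilon+\zeta\sqrt K\le2(\varepsilon+b_\zeta\sqrt K)$, because $\varepsilon<\zeta\sqrt K$ implies $b_\zeta\ge\zeta/2$. Hence $-a\bar u\gtrsim\Pi_0(b_\zeta)$.

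*Heterogeneity, when $M:=\min\{s,\varepsilon\}>24\zeta\sqrt K$.* Use skewed tilts and $a=\zeta M/(144\varepsilon)$. Give the first group noise that jumps to $\pm M$ with probability $1/(2K)$ each, and is zero otherwise. Its $p$-th moment is $M^p/K\le\sigma^p$.

Put $y=\zeta+a\le M/2$. Before the first jump, a step of this group is at most $y/\varepsilon$. From the first jump on, each step has mean at most $y/(\varepsilon+M/2)$. For a step without a jump, this holds because $w_k\ge M/2$. For a step with a jump, the mean is $\frac12(\phi_{w_k}(M+y)-\phi_{w_k}(M-y))$, and the derivative bound in Lemma A.1 applies.

The expected number of steps from the first jump on is at least $\sum_k(1-e^{-k/K})\ge K/4$. Therefore
$$\mathbb EU_1\le\frac K\varepsilon\Big(\zeta+a-\frac{\zeta M}{12\varepsilon}\Big).$$
The two noiseless groups satisfy
$$U_2+U_3\le-\frac{K(\zeta-2a)}{\varepsilon+\zeta\sqrt K}\le-\frac K\varepsilon\Big(\zeta-2a-\frac{\zeta^2\sqrt K}\varepsilon\Big).$$
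Adding these gives $3\bar u\le-K\zeta M/(48\varepsilon^2)$. Since $H\le2s$, we have $b_\zeta\le2\zeta M/\varepsilon$. Hence $-a\bar u\gtrsim Kb_\zeta^2/\varepsilon\ge\Pi_0(b_\zeta)$. ∎

**Lemma B.3 (Slow descent).** *For every $\mu>0$, some configuration with slope $\mu$ has*
$$\bar u\le \frac{C_pK\mu}{\varepsilon+H+\mu\sqrt K}.$$

*Proof.* If $\max\{\varepsilon,2\mu\sqrt K\}\ge\max\{s,\zeta\sqrt K\}$, use no tilts and no noise. Then $\bar u\le2K\mu/(\varepsilon+\mu\sqrt K)$ and $H\le4(\varepsilon+\mu\sqrt K)$.

Otherwise $\varepsilon+H+\mu\sqrt K\le4\max\{s,\zeta\sqrt K\}$. If $\zeta\sqrt K\ge s$, then $\mu<\zeta/2$, and Lemma B.1 gives the claim.

If $s>\zeta\sqrt K$, let $\lambda=(1+1/p)/2\in(1/p,1)$. Use symmetric noise with
$$|\xi_k|=c\,s\min\{1,(KZ_k)^{-\lambda}\},$$
where the $Z_k$ are independent and uniform on $(0,1)$. Its $p$-th moment is at most $c^p\sigma^p\lambda p/(\lambda p-1)$. This is at most $\sigma^p$ for a suitable $c=c(p)$.

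Given the past and $|\xi_k|$, Lemma A.1 bounds the mean of step $k$ by
$$\frac{\phi_{w_k}(|\xi_k|+\mu)-\phi_{w_k}(|\xi_k|-\mu)}2\le\frac{2\sqrt2\,\mu}{w_k+\mu+|\xi_k|}\le\frac{2\sqrt2\,\mu}{\max_{l\le k}|\xi_l|}.$$
The last inequality uses $w_k\ge|\xi_l|-\mu$ for $l<k$. Since $\mathbb E\min_{l\le k}Z_l\le1/k$, Jensen's inequality gives
$$\mathbb E\frac1{\max_{l\le k}|\xi_l|}\le\frac{1+(K/k)^\lambda}{cs}.$$
Summing over $k$ yields $\bar u\le C_pK\mu/s$. ∎

We now turn configurations into a problem. Given $d$ configurations with slope vector $v$, define
$$f(x)=\chi(\langle v,x\rangle),\qquad\chi'(y)=\min\big\{1,\ \max\{0,\ 1+Ly/\|v\|^2\}\big\}.$$
Obtain $F_i$ by adding to $f$ the linear function given by client $i$'s tilts. Use the configurations' noise independently in each coordinate. Then $f$ is convex and bounded below, the gradients are bounded, and Assumptions 1–3 hold.

If $\langle v,x_{t-1}\rangle\ge\eta_\ell K\|v\|_1$, all local iterates of round $t$ lie where $\nabla f=v$. Each coordinate then follows its configuration exactly.

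**Proof of Proposition 4.4.** Take $d=1$, skewed tilts, no noise, and $v=a=\zeta\theta/60$. By Lemma B.1, $x_{t-1}\ge K$ implies $\Delta_t>0$. By induction, $\widetilde m_t>0$ and $x_t>x_{t-1}$ for all $t$. Hence $f'(x_t)=a$.

Decreasing the offset increases $\theta$. So on the same problem, the average update is positive for every offset at most $\varepsilon$, and for every positive combination of such rounds. ∎

**Proof of Theorem 4.2.** Use Lemma B.2 in the first $d-1$ coordinates. In the last coordinate use Lemma B.3, with $\mu$ chosen so that
$$\psi(\mu)=\frac{c_1(d-1)B^2}{6C_p}.$$
Then $\psi(\|v\|)\ge\psi(\mu)\ge c_pdB^2$. It remains to show that the iterates stay where $\nabla f=v$.

Since $\Pi_0(b)=KB^2/(\varepsilon+H)$, the last coordinate satisfies $\mu\bar u_d\le c_1(d-1)\Pi_0(b)/6$. Thus, for every $q\in[1/3,1]^d$,
$$-\langle v,q\bar u\rangle\ge2\omega,\qquad\omega:=c_1(d-1)\Pi_0(b)/12.$$

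Let $y_t=\langle v,z_t\rangle$ and $W=2K\|v\|_1/(1-\beta)$, and note that $W\ge\omega$. By (14) and the definition of $z_t$,
$$|y_t-y_{t-1}|\le hW,\qquad|\langle v,x_t\rangle-y_t|\le hW.$$
Put $T_0=(W/\omega)^2$. Choose $C_0$ so large that $y_0/2\ge hW^2/\omega+\eta_\ell K\|v\|_1$.

As long as $y_{t-1}>y_0/2$, round $t$ follows the configurations. By (13) and (14), the increment $y_t-y_{t-1}$ then has conditional mean at least $h(2\omega-W/\sqrt T)\ge h\omega$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(-\omega y_t/(hW^2))$, stopped when $y_t\le y_0/2$, is a supermartingale. The probability that it stops by time $T$ is therefore at most
$$\exp\big(-\omega y_0/(2hW^2)\big)\le1/e.$$
On the complementary event, $\nabla f(x_t)=v$ for all $t\le T$. ∎

## Appendix C. Signed Blended Optimization

**Lemma C.1.** *The weights satisfy $\sum_l|c_l|\le\varepsilon(4e)^J$. For all $r\in[0,G\sqrt K]$,*
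$$\Big|1-\sum_l\frac{c_l}{r+\varepsilon_l}\Big|\le\frac1T.$$

*Proof.* Comparing the residues at $r=-\varepsilon_l$ and the values at infinity gives
$$1-\sum_l\frac{c_l}{r+\varepsilon_l}=\prod_l\frac r{r+\varepsilon_l}.$$
Since $\varepsilon_l\ge\varepsilon/2$, the product lies between $0$ and $(1-1/\kappa')^J\le1/T$.

The offsets have spacing $\varepsilon/(2J)$, so
$$|c_l|\le\frac{\varepsilon(2J)^{J-1}}{(l-1)!\,(J-l)!}.$$
Summing gives $\sum_l|c_l|\le\varepsilon4^{J-1}J^J/J!\le\varepsilon(4e)^J$. ∎

**Lemma C.2.** *In Algorithm 1, let $u_t=-\Delta_t$, $a_t=\nabla f(x_{t-1})$ and $\delta=2G/T$. Put*
$$\bar\nu=\delta+\sqrt{\big(\sigma^2+2(1-S/N)G^2\big)/S}.$$
*Conditionally on the earlier blocks, each coordinate satisfies*
$$|u_t|\le3G,\qquad|\mathbb Eu_t-a_t|\le\delta,\qquad\mathbb E(u_t-a_t)^2\le\bar\nu^2.$$

*Proof.* Let $g_k^\circ$ be the gradient of a client's $k$-th minibatch at $x_{t-1}$. Compute $\hat m_k^\circ$ and $r_k^\circ$ from these gradients. They do not depend on the offset, and $r_k^\circ\le G\sqrt K$.

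At any of the offsets, a step moves each coordinate by at most $2\eta_\ell G/\varepsilon$. Hence $\|g_k-g_k^\circ\|_\infty\le\rho':=2L\eta_\ell KG\sqrt d/\varepsilon$, and
$$\Big|\frac{\hat m_k}{\varepsilon_l+r_k}-\frac{\hat m_k^\circ}{\varepsilon_l+r_k^\circ}\Big|\le\frac{2\rho'}\varepsilon+\frac{4G\sqrt K\rho'}{\varepsilon^2}=\frac{2\kappa'\rho'}\varepsilon.$$
After weighting by the $c_l$, these errors total at most $2\kappa'\rho'(4e)^J\le G/T$.

By Lemma C.1, $\sum_lc_l\hat m_k^\circ/(\varepsilon_l+r_k^\circ)$ is within $G/T$ of $\hat m_k^\circ$. So $u_t$ is within $\delta$ of the cohort average of $\frac1K\sum_k\hat m_k^\circ$. That average is bounded by $G$, has mean $a_t$, and has variance at most $(\sigma^2+2(1-S/N)G^2)/S$. ∎

**Proof of Theorem 4.5.** We use the surrogate step size of Ward et al. [16]. Put
$$D_t=\tau+\sqrt{\widetilde v_t},\qquad m_t=-\widetilde m_t,\qquad e_t=u_t/D_t,\qquad \ell=1+\log(1+9nG^2/\tau^2).$$

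In each coordinate, $|e_t|\le1$ and $\sum_te_t^2\le\ell$. Since $D_t$ is nondecreasing,
$$|m_t|/D_t\le(1-\beta)\sum_{r\le t}\beta^{t-r}|e_r|.$$
It follows that $|m_t|/D_t\le1$ and $\sum_t(m_t/D_t)^2\le\ell$. Consequently $e'_t=m_{t-1}(1/D_{t-1}-1/D_t)$ satisfies $|e'_t|\le(D_t-D_{t-1})/D_t\le1$ and $\sum_t|e'_t|\le\ell$.

The sequence $z_t=x_t-\frac{\beta\eta}{1-\beta}m_t/D_t$ has increments $-\eta e_t+\frac{\beta\eta}{1-\beta}e'_t$. Smoothness, the bound $\|\nabla f\|_\infty\le G$ and the estimates above give
$$\sum_t\langle a_t,e_t\rangle\le\frac{\Delta_f}\eta+C_\beta d\ell(L\eta+G).\tag{15}$$

Fix a coordinate and define the predictable quantity $\widehat D_t=\tau+\sqrt{\widetilde v_{t-1}+a_t^2+\bar\nu^2}$. Then $|D_t-\widehat D_t|\le|u_t-a_t|+\bar\nu$. Write $\mathbb E_t$ for expectation given the earlier blocks. Lemma C.2, Cauchy–Schwarz and Young's inequality give
$$\mathbb E_t[a_te_t]\ge\frac{a_t^2-\delta|a_t|-2\bar\nu|a_t|\sqrt{\mathbb E_te_t^2}}{\widehat D_t}\ge\frac{a_t^2}{2\widehat D_t}-\delta-2\bar\nu\,\mathbb E_te_t^2.$$
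Combine this with (15), using $n\delta\le2G$ and $\bar\nu\le3G$. We obtain
$$\mathbb E\sum_{t,j}\frac{a_{tj}^2}{\widehat D_{tj}}\le Q:=C'_\beta\Big(\frac{\Delta_f}\eta+d\ell(L\eta+G)\Big).$$

Let $X=\sum_t\|a_t\|^2$. Every $\widehat D_{tj}$ is at most
$$D^*=2\tau+\bar\nu+2\sqrt X+\Big(\sum_t\|u_t-a_t\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz,
$$(\mathbb E\sqrt X)^2\le\mathbb E[X/D^*]\;\mathbb ED^*\le2Q\big(\tau+\bar\nu\sqrt{dn}+\mathbb E\sqrt X\big).$$
Solving this quadratic inequality and dividing by $n$ gives
$$\Big(\mathbb E\min_t\|a_t\|\Big)^2\lesssim\frac{Q^2+Q\tau}n+Q\bar\nu\sqrt{\frac dn}.$$
Finally, $Q=O(\log T)$ and $n\ge T/(2J)=\Omega(T/\log T)$. ∎
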